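# A short convergence proof for distributed minimization of a function of a sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sundhar Ram, Nedić and Veeravalli proposed an algorithm by which a network of agents minimizes a function of the sum of their private functions, and showed that all agents converge to a common optimal point. The setting is a convex objective on a compact convex set, Lipschitz gradients, doubly stochastic weights bounded below on the links and self-loops of a uniformly jointly strongly connected network, and stepsizes that are square summable but not summable. We give a short, self-contained proof of this theorem. The method is to calculate modulo square-summable sequences, so that error estimates become substitutions. A single elementary property of averaging justifies the calculation. It also bounds the tracking variable, a step that the original proof omits. The stepsizes need not be monotone.

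**Keywords:** distributed optimization; convex optimization; consensus; average tracking

**AMS Subject Classification:** 90C25; 90C30

## 1. Introduction

This paper concerns a network of agents that minimize $g(h_1(x)+\dots+h_m(x))$ over a set $X$, where agent $i$ alone knows $h_i$. In the algorithm of Sundhar Ram, Nedić and Veeravalli [9], each agent combines local averaging with a projected gradient step, and maintains a second variable that tracks the argument of $g$. The main result of [9] is its Theorem 5.3. For a smooth convex problem on a compact set, under standard conditions on the network and the stepsizes (see Sections 3 and 5), all agents converge to the same minimizer.

The proof in [9] expresses the agents' disagreement through products of weight matrices and estimates the resulting errors term by term. It imports a geometric rate for these products, a lemma on convolution sums, and the deterministic Robbins–Siegmund theorem. We know of no other proof of the theorem. The closest analysis, by Koshal, Nedić and Shanbhag [6] for aggregative games, uses the same three tools; see also [2]. For minimizing a plain sum, Di Lorenzo and Scutari [5] and Li et al. [7] allow non-monotone stepsizes. Alghunaim [1] assumes contraction over time windows and converts it into a one-step Lyapunov identity for gradient tracking.

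Our contribution is a proof that needs none of the three tools and no term-by-term estimates. We identify two sequences when their difference is square summable. Lipschitz maps respect this identification, and perturbed averaging identifies each agent's value with the network mean. The sum of the agents' search directions then becomes the gradient of the objective by substitution, and the argument for the centralized gradient method finishes the proof. As by-products, we remove the monotonicity assumption on the stepsizes and supply a bound that [9] uses without justification.

The ingredients are classical, and only their arrangement is ours. The conservation identity (7) and the distance inequality (10) come from [9]. The contraction of the range of the agents' values goes back to Tsitsiklis [10] (see also [3]), and a perturbed version appears in [7, Equation (18)]. Bounding a truncated norm in terms of itself is the small-gain device, applied to gradient tracking in [8,11]. The concluding step is the usual quasi-Fejér argument [4]. We prove each of these in the form needed.

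Sections 2 and 3 describe the algorithm and the assumptions. Section 4 introduces the rules of calculation and the averaging property, which is proved in the appendix. Section 5 proves convergence. Section 6 treats vector-valued inner functions, and Section 7 compares the argument with the original one.

## 2. Problem and algorithm

Let $V=\{1,\dots,m\}$ be the set of agents. The problem is

$$
\text{minimize } f(x):=g(H(x)) \text{ over } x\in X,\qquad\text{where } H(x):=\sum_{i=1}^m h_i(x). \tag{1}
$$

Here $X\subseteq\mathbb R^p$, $g:\mathbb R\to\mathbb R$, and each $h_i$ is real-valued. We write $f^*$ for the optimal value and $X^*$ for the set of minimizers.

At time $k\ge1$, agent $i$ gives weight $a_{i,j}(k)$ to agent $j$. For any quantities $\theta_{1,k},\dots,\theta_{m,k}$ held by the agents, we denote the local and the network averages by

$$
\bar\theta_{i,k}=\sum_{j=1}^m a_{i,j}(k+1)\,\theta_{j,k},\qquad 
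\hat\theta_k=\frac1m\sum_{j=1}^m\theta_{j,k}.
$$

The algorithm of [9] starts from $x_{i,0}\in X$ and $s_{i,0}=h_i(x_{i,0})$. For $k\ge0$ it sets

$$
v_{i,k}=g'(m\bar s_{i,k})\,\nabla h_i(\bar x_{i,k}), \tag{2}
$$

$$
x_{i,k+1}=P_X[\bar x_{i,k}-\alpha_{k+1}v_{i,k}], \tag{3}
$$

$$
s_{i,k+1}=\bar s_{i,k}+h_i(x_{i,k+1})-h_i(x_{i,k}), \tag{4}
$$

where $\alpha_{k+1}\ge0$ is the stepsize and $P_X$ is the Euclidean projection onto $X$.

## 3. Assumptions

Our conditions on the problem are implied by Assumption 3.1 of [9].

**Assumption 3.1.**

(a) *The set $X$ is non-empty, convex and compact, and $f$ is convex on $X$.*

(b) *The function $g$ is differentiable, and $g'$ is Lipschitz continuous on every bounded interval.*

(c) *Each $h_i$ is differentiable at the points of $X$, and $\nabla h_i$ is Lipschitz continuous on $X$.*

By compactness, $h_i$ and $\nabla h_i$ are bounded on $X$, so $h_i$ is Lipschitz continuous on $X$. Moreover, $X^*$ is non-empty.

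Let $N_i(k)$ be the set of neighbours of agent $i$ at time $k$, with $i\in N_i(k)$, and let $E_k=\{(i,j):j\in N_i(k)\}$.

**Assumption 3.2.** *For some integer $Q\ge1$, the graph $(V,E_{k+1}\cup\dots\cup E_{k+Q})$ is strongly connected for every $k\ge0$.*

**Assumption 3.3.** *There is an $\eta\in(0,1)$ such that, for every $k$,*

(a) *$a_{i,j}(k)\ge\eta$ if $j\in N_i(k)$, and $a_{i,j}(k)=0$ otherwise;*

(b) *every row and every column of the matrix $[a_{i,j}(k)]$ sums to $1$.*

These are the network conditions of [9], where positivity of the weights on $N_i(k)$ is part of the description of the algorithm. Since $X$ is convex, the points $x_{i,k}$, $\bar x_{i,k}$ and $\hat x_k$ all lie in $X$.

## 4. Preliminaries

Because the projection is non-expansive,

$$
\|P_X[z]-y\|\le\|z-y\|\quad\text{for all } z\in\mathbb R^p,\ y\in X. \tag{5}
$$

As usual, $\ell^2$ and $\ell^\infty$ denote the square-summable and the bounded sequences. For two sequences of scalars or vectors indexed by $k$, we write

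$$
u_k\approx w_k\quad\text{when}\quad\sum_{k}\|u_k-w_k\|^2<\infty .
$$

This is an equivalence relation, compatible with sums and constant multiples. We use two further rules.

*Substitution.* If $u_k\approx w_k$ and $\varphi$ is Lipschitz continuous on a set containing both sequences, then $\varphi(u_k)\approx\varphi(w_k)$. In particular, equivalences between bounded sequences can be multiplied, since products and inner products are Lipschitz continuous on bounded sets.

*Summation.* If $u_k\approx w_k$, then $u_k-w_k\to0$. If also $\sum_k\alpha_k^2<\infty$, the Cauchy–Schwarz inequality gives

$$
\sum_k\alpha_{k+1}\|u_k-w_k\|<\infty. \tag{6}
$$

### 4.1 Distributed averaging

The connectivity of the network enters only through the following result. It says that the disagreement among the agents lies in the same sequence space as the perturbations that cause it. The appendix proves it directly from the assumptions.

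**Theorem 4.1.** *Let Assumptions 3.2 and 3.3 hold, and let $1\le q\le\infty$. Suppose that the vectors $\theta_{i,k}$ satisfy $\{\theta_{i,k+1}-\bar\theta_{i,k}\}\in\ell^q$ for all $i\in V$. Then $\{\theta_{i,k}-\hat\theta_k\}$ and $\{\bar\theta_{i,k}-\hat\theta_k\}$ belong to $\ell^q$ for all $i\in V$.*

For $q=2$, the theorem reads: if $\theta_{i,k+1}\approx\bar\theta_{i,k}$ for all $i$, then $\theta_{i,k}\approx\bar\theta_{i,k}\approx\hat\theta_k$ for all $i$.

## 5. Algorithm convergence

We first apply Theorem 4.1 with $q=\infty$ to bound the search directions.

**Lemma 5.1.** *Let Assumptions 3.1–3.3 hold. Then the sequences $\{\bar s_{i,k}\}$ and $\{v_{i,k}\}$ are bounded, and*

$$
m\hat s_k=\sum_{j=1}^m h_j(x_{j,k})\quad\text{for all }k. \tag{7}
$$

*Proof.* The two sides of (7) agree at $k=0$. Summing (4) over $i$ and using the unit column sums shows that they have the same increments. Thus (7) holds, and $\hat s_k$ is bounded. By (4), $s_{i,k+1}-\bar s_{i,k}$ is bounded, so Theorem 4.1 shows that $\bar s_{i,k}-\hat s_k$ is bounded. Hence $\bar s_{i,k}$ is bounded, and by (2) so is $v_{i,k}$. ∎

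We next use $q=2$ to identify the sum of the directions.

**Lemma 5.2.** *Let Assumptions 3.1–3.3 hold, and let $\sum_k\alpha_k^2<\infty$. Then*

$$
x_{i,k}\approx\bar x_{i,k}\approx\hat x_k\quad\text{for all }i\in V,\qquad\text{and}\qquad
\sum_{i=1}^m v_{i,k}\approx\nabla f(\hat x_k). \tag{8}
$$

*Proof.* By (3) and (5), $\|x_{i,k+1}-\bar x_{i,k}\|\le\alpha_{k+1}\|v_{i,k}\|$. Since $v_{i,k}$ is bounded, $x_{i,k+1}\approx\bar x_{i,k}$, and Theorem 4.1 gives the first assertion.

It follows that $x_{i,k+1}\approx x_{i,k}$. Therefore $h_i(x_{i,k+1})\approx h_i(x_{i,k})$, which by (4) means that $s_{i,k+1}\approx\bar s_{i,k}$. Theorem 4.1 and (7) now yield

$$
m\bar s_{i,k}\approx m\hat s_k=\sum_{j=1}^m h_j(x_{j,k})\approx H(\hat x_k).
$$

All these sequences are bounded, so substitution in (2) gives $v_{i,k}\approx g'(H(\hat x_k))\nabla h_i(\hat x_k)$. Summing over $i$ proves the second assertion. ∎

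The following theorem contains Theorem 5.3 of [9], which additionally requires non-increasing stepsizes.

**Theorem 5.3.** *Let Assumptions 3.1–3.3 hold, and let the non-negative stepsizes satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then there is an $x^*\in X^*$ such that $x_{i,k}\to x^*$ for every $i\in V$.*

*Proof.* Let $y\in X^*$, and put $W_k(y)=\sum_i\|x_{i,k}-y\|^2$. By substitution from (8), and then by the convexity of $f$,

$$
\sum_{i=1}^m v_{i,k}^{\mathsf T}(\bar x_{i,k}-y)\approx\nabla f(\hat x_k)^{\mathsf T}(\hat x_k-y)\ge f(\hat x_k)-f^*. \tag{9}
$$

Since the weights are doubly stochastic and $\|\cdot\|^2$ is convex, $\sum_i\|\bar x_{i,k}-y\|^2\le W_k(y)$. Applying (5) to (3) and expanding the squares, we get

$$
W_{k+1}(y)\le W_k(y)-2\alpha_{k+1}\sum_{i=1}^m v_{i,k}^{\mathsf T}(\bar x_{i,k}-y)+\alpha_{k+1}^2\sum_{i=1}^m\|v_{i,k}\|^2. \tag{10}
$$

The last term is summable by Lemma 5.1. The error made by inserting (9) into the middle term is summable by (6). Hence there are numbers $c_k(y)\ge0$ with $\sum_k c_k(y)<\infty$ such that

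$$
W_{k+1}(y)\le W_k(y)-2\alpha_{k+1}\bigl(f(\hat x_k)-f^*\bigr)+c_k(y). \tag{11}
$$

Summing (11) gives $\sum_k\alpha_{k+1}(f(\hat x_k)-f^*)<\infty$, so $\liminf_k f(\hat x_k)=f^*$ because $\sum_k\alpha_k=\infty$. By compactness, a subsequence of $\{\hat x_n\}$ converges to some $x^*\in X^*$. By (8), $W_n(x^*)\to0$ along this subsequence. Finally, (11) with $y=x^*$ gives, for every $n$,

$$
\limsup_{k\to\infty}W_k(x^*)\le W_n(x^*)+\sum_{k\ge n}c_k(x^*).
$$

The right-hand side tends to zero along the subsequence. Thus $W_k(x^*)\to0$. ∎

## 6. Extension

The proof does not depend on the inner functions being scalar. Let $h_i$ take values in $\mathbb R^r$, with Jacobian $J_i$, and let $g:\mathbb R^r\to\mathbb R$. Keep (3) and (4), and replace (2) by

$$
v_{i,k}=J_i(\bar x_{i,k})^{\mathsf T}\,\nabla g(m\bar s_{i,k}). \tag{12}
$$

**Corollary 6.1.** *Theorem 5.3 holds for this iteration, provided that Assumption 3.1 holds with $\nabla g$ Lipschitz continuous on bounded sets in (b), and with $J_i$ in place of $\nabla h_i$ in (c).*

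*Proof.* Theorem 4.1 applies to vectors. The form of (2) was used only to bound $v_{i,k}$ in Lemma 5.1 and to substitute into it in Lemma 5.2. Both steps apply to (12), since $\nabla f(x)=\sum_iJ_i(x)^{\mathsf T}\nabla g(H(x))$. ∎

Taking $g(t)=\sum_jg_j(t_j)$ gives the two problem classes of [9, Section 6], which model regression with distributed data. Our iteration differs in two details from those printed there. It evaluates the increments in (4) at the iterates rather than at their local averages, and it always multiplies $\bar s_{i,k}$ by the total number of agents.

## 7. Discussion

The complete proof consists of Section 5 and the appendix. It replaces the steps of [9] as follows.

| Task | In [9] | Here |
|---|---|---|
| Mixing of the weights | Cited geometric rate for matrix products | One growing set of agents |
| Accumulated perturbations | Explicit solution of the recursion and a cited convolution lemma | One triangle inequality in $\ell^q$ |
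| Tracking and gradient errors | Chains of weighted estimates and a four-term decomposition | Substitution |
| Convergence to a point | Cited Robbins–Siegmund theorem | Summation of (11) |

Lemma 5.1 also closes a gap. In [9], the bound on $|g'|$ is established at the points $H(x)$ with $x\in X$, but it is applied at $m\bar s_{i,k}$, which need not be such a point. For example, take

$$
m=2,\quad X=[-1,1],\quad g(t)=t^2/2,\quad h_1(x)=x+3,\quad h_2(x)=x-3,
$$

with $x_{1,0}=x_{2,0}=0$, diagonal weights $3/4$ and off-diagonal weights $1/4$. Then $|g'(H(x))|\le2$ on $X$, whereas $g'(2\bar s_{1,0})=3$. The theorem is unaffected, since Lemma 5.1 provides a valid bound.

## A. Appendix

*Proof of Theorem 4.1.* Treating each coordinate separately, we may assume that the $\theta_{i,k}$ are scalars. Put

$$
\mu_k=\min_i\theta_{i,k},\qquad d_k=\max_i\theta_{i,k}-\mu_k,\qquad \epsilon_k=\max_i|\theta_{i,k+1}-\bar\theta_{i,k}|.
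$$

By hypothesis, $\{\epsilon_k\}\in\ell^q$. The numbers $\theta_{i,k}$, $\bar\theta_{i,k}$ and $\hat\theta_k$ lie in $[\mu_k,\mu_k+d_k]$, so it suffices to show that $\{d_k\}\in\ell^q$.

Let $T=mQ$. Fix $k$, and run the averaging from time $k$ without perturbations:

$$
u_{i,0}=\theta_{i,k}-\mu_k,\qquad u_{i,t+1}=\sum_{j=1}^m a_{i,j}(k+t+1)\,u_{j,t}.
$$

All these values lie in $[0,d_k]$. Let $S_t=\{i:u_{i,t}\ge\eta^td_k\}$, and note that $S_0$ is non-empty. By Assumption 3.3(a), an agent belongs to $S_{t+1}$ whenever one of its neighbours at time $k+t+1$ belongs to $S_t$. Every agent is its own neighbour, so $S_t\subseteq S_{t+1}$. If $S_t\ne V$, then by Assumption 3.2 some agent outside $S_t$ has a neighbour in $S_t$ during the next $Q$ steps, so $S_{t+Q}$ is strictly larger than $S_t$. Hence $S_T=V$, that is, $u_{i,T}\in[\eta^Td_k,\,d_k]$ for all $i$.

The differences $\theta_{i,k+t}-\mu_k-u_{i,t}$ vanish at $t=0$. The step from $t$ to $t+1$ averages them and adds a term of absolute value at most $\epsilon_{k+t}$. Therefore

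$$
d_{k+T}\le(1-\eta^T)\,d_k+2(\epsilon_k+\dots+\epsilon_{k+T-1})\quad\text{for all }k\ge0. \tag{A1}
$$

Let $D_K$ be the $\ell^q$ norm of the finite sequence $(d_0,\dots,d_K)$. By (A1) and the triangle inequality,

$$
D_K\le D_{K+T}\le(d_0+\dots+d_{T-1})+(1-\eta^T)D_K+2T\|\epsilon\|_q .
$$

Thus $\eta^TD_K\le d_0+\dots+d_{T-1}+2T\|\epsilon\|_q$ for every $K$, and so $\{d_k\}\in\ell^q$. ∎
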